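# Support Exploration without Incoherence: the Straight-Through Estimator Resolves $s$ Positive Spikes with $2s-1$ Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Support Exploration Algorithm* (SEA) of Mohamed, Malgouyres, Emiya and Chaux applies the *straight-through estimator* (STE) to sparse recovery. It is most useful on strongly coherent matrices, but its guarantees require almost orthogonal columns. We give a theory that makes no incoherence assumption, for the version of SEA whose least-squares step respects signs. For Gaussian deconvolution on any grid, and for all suitably normalized totally positive matrices, exploring supports of size $2s-1$ recovers every positive $s$-sparse vector in finitely many iterations. There is no condition on the separation, the amplitudes, the initialization or the step size. The size $2s-1$ is optimal, and without the sign constraint no size is sufficient over this class of matrices. Spikes of arbitrary signs and bounded dynamic range are recovered in polynomial time on arbitrarily fine grids once they are a constant number of filter widths apart.

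## 1 Introduction

**Straight-through estimator.** The STE [2, 3] minimizes $F(H(\mathcal X))$, where $H$ is piecewise constant, through the update
$$\mathcal X\leftarrow \mathcal X-\eta\nabla F(H(\mathcal X)).$$
The latent vector $\mathcal X$ stores all past gradients and the loss need not decrease. The usual analyses of descent methods therefore do not apply.

**Sparse support recovery.** We observe $y=Ax^*+e$, where $A\in\mathbb R^{m\times n}$ is known and $x^*$ has an unknown support $S^*$ of size $s\ge1$. Given a budget $k\le n$, we look for a set of $k$ indices containing $S^*$. The loss is
$$F(x)=\tfrac12\|Ax-y\|_2^2 .$$
SEA [1] is the STE for the operator $H$ that minimizes $F$ on the $k$ largest absolute entries of $\mathcal X$.

The guarantee in [1] needs a restricted isometry constant of order $k^{-3/2}$ when $s=k$. The best experimental results of [1], however, concern Gaussian deconvolution with coherence $0.97$. Its authors leave the theory of this coherent regime as an open problem.

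**Proposed approach.** We constrain the signs in the least-squares step and count ties in $\mathcal X$. For positive spikes, the argument has three steps.

1. As long as the support is wrong, the largest entry of $\mathcal X$ grows linearly in time.
2. Selected entries never increase. The maximum can therefore increase only when $k+1$ entries are within one step of it.
3. After rescaling, failure thus produces $k+1$ asymptotically exact ties. Their number can be bounded by counting zeros, however coherent the columns are.

**Contributions.** The main result, Theorem 4.1, states that a budget $k\ge 2s-1$ recovers every positive $s$-sparse vector, from every initialization, for a class of totally positive matrices. The class contains Gaussian deconvolution on every grid, and the spikes may be adjacent. Theorem 4.2 and Corollary 4.3 give iteration bounds and robustness to noise. Corollary 4.4 describes arbitrarily coherent matrices on which the unmodified SEA succeeds with $k=s$.

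Theorem 4.5 treats spikes of unknown signs. The separation it requires depends neither on the grid nor on $s$.

Theorem 4.6 shows that both departures from the setting of [1] are needed for Theorem 4.1. The budget $2s-2$ can fail, and unconstrained least squares can fail however large the budget is. It also shows that, for $k=s$, no fixed separation makes the unmodified SEA succeed from all initializations in Gaussian deconvolution.

**Organization of the article.** Section 2 reviews earlier work and Section 3 defines the algorithms. Section 4 states and discusses the theorems, and Section 5 concludes. All proofs are in Appendices A to D.

## 2 Related Works

**On the STE.** Recovery and convergence results for quantized networks concern two-layer models with Gaussian inputs [4, 5]. For sparse recovery, [1] compares SEA with an oracle update that knows $x^*$. This comparison requires the gradient to be small outside $S^*$, which is false at the neighbours of a missed spike.

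**On convex relaxations.** Convex programs recover signed spikes under a separation condition [6, 7], and positive spikes without one [8, 9]. Stability for clustered positive spikes is studied in [10]. On fine grids, the Lasso typically selects each spike together with one neighbour [11]. This is a static counterpart of the factor two in our budget.

**Support recovery models and algorithms.** The standard guarantees for Hard Thresholding Pursuit and for local search involve restricted isometry constants or restricted condition numbers [12, 13]. These degenerate as the grid is refined. Tropp's exact recovery condition for Orthogonal Matching Pursuit (OMP) [14] is applied to deconvolution in [15]. In one dimension it holds without separation for a family of kernels with a cusp, but continuous OMP fails at its first step on two positive Gaussian spikes [16]. Band exclusion localizes separated spikes up to a coherence band [17]. The recent analysis of variable projection in [18] is local.

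**Position of the article.** To our knowledge, these are the first recovery guarantees for support exploration on arbitrarily coherent matrices. They cover the two regimes, positive and separated, in which convex relaxations are known to succeed.

Several ingredients are classical. The certificates of Lemma B.1 come from the theory of Chebyshev systems [19], as in [8, 9], and zero counting bounds the number of atoms of mixture estimators in [20]. Sign-constrained least squares is combined with accumulated residuals in the adaptive inverse scale space method [21]. That method has a fixed threshold, adaptive steps and a decreasing residual, none of which is available here. What is new is the reduction of the STE dynamics to a count of ties, the exact budget that follows, and the analysis of the signed dynamics.

## 3 Method

### 3.1 Notations

We write $G=A^TA$, $x_{\min}=\min_{i\in S^*}|x_i^*|$ and $B=\|y\|_2\max_j\|A_j\|_2$. The all-ones vector is $\mathbf 1$, and inequalities between vectors are entrywise. The $C^2$ norm of a function is the largest supremum norm among its derivatives of order $0$, $1$ and $2$.

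Let $K(u)=e^{-u^2/2}$. We call $A$ a *Gaussian matrix* on the grid $u_1<\dots<u_n$ if $G_{ij}=K(u_i-u_j)$. It has *step $h$* if $u_j=jh$. The $L^2$-normalized integer translates of a Gaussian filter of standard deviation $\sigma$ have this Gram matrix with $h=1/(\sqrt2\sigma)$. The coherence $e^{-h^2/2}$ tends to $1$ as $h\to0$. We identify an index $j$ with its position $u_j$, and distances between spikes are distances between positions.

### 3.2 Support Exploration with Sign Constraints

**Algorithm 1** ($\mathrm{SEA}^+$ and $\mathrm{SEA}^\pm$). The inputs are $y$, $A$, $k$, a step size $\eta>0$ and $\mathcal X^0\in\mathbb R^n$. For $t=0,1,\dots$:

1. Select a support $S^t$ and signs $\tau^t_j$, breaking ties by a fixed rule.
   - In $\mathrm{SEA}^+$, $S^t$ indexes the $k$ largest entries of $\mathcal X^t$, and $\tau_j^t=1$.
   - In $\mathrm{SEA}^\pm$, $S^t$ indexes the $k$ largest absolute entries, and $\tau^t_j=\operatorname{sign}\mathcal X_j^t$, with $\operatorname{sign}0=1$.
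2. Let $x^t$ minimize $F$ subject to $\operatorname{supp}x\subseteq S^t$ and $\tau_j^tx_j\ge0$ for $j\in S^t$.
3. Set $r^t=y-Ax^t$, $g^t=A^Tr^t$ and $\mathcal X^{t+1}=\mathcal X^t+\eta g^t$.

The output $x^{\rm best}$ is the iterate with the smallest loss.

Removing the sign constraints from $\mathrm{SEA}^\pm$ gives the SEA of [1]. Over any finite horizon, $\mathrm{SEA}^+$ coincides with $\mathrm{SEA}^\pm$ started from $\mathcal X^0$ plus a large multiple of $\mathbf 1$.

The optimality conditions of step 2 are
$$\tau_j^tg_j^t\le0\quad\text{and}\quad x_j^tg_j^t=0\qquad\text{for all }j\in S^t. \tag{1}$$
They imply $\langle r^t,Ax^t\rangle=0$, and hence
$$\langle r^t,y\rangle=\|r^t\|_2^2,\qquad \|g^t\|_\infty\le B. \tag{2}$$

### 3.3 Computational Complexity

An iteration requires one nonnegative least-squares problem in $k$ variables and one product with $A^T$. As in [1], the results can be stored and reused when a signed support is visited again.

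## 4 Theoretical Analysis

Let $n\ge2s+1$. We say that $A$ is *$s$-balanced totally positive* ($s$-BTP) if there exist

- a set $U\subseteq\mathbb R$, either finite or an open interval, and points $u_1<\dots<u_n$ in $U$,
- a continuous kernel $\mathcal K$ on $U\times U$ with $G_{ij}=\mathcal K(u_i,u_j)$,
- a positive measure $\mu$ whose support is all of $U$,

such that
$$\det\big(\mathcal K(v_i,w_j)\big)_{i,j=0}^{2s}>0\qquad\text{and}\qquad\int_U\mathcal K(u_l,v)\,d\mu(v)=1 \tag{3}$$
for all increasing sequences $(v_i)$, $(w_j)$ in $U$ and all $l$.

Every Gaussian matrix with $n\ge 2s+1$ is $s$-BTP. Indeed, the Gaussian kernel has positive minors of all orders [19], and one takes $d\mu=dv/\sqrt{2\pi}$.

More generally, let $W$ be a matrix with at least $2s+1$ rows and columns whose entries and minors of order $2s+1$ are positive. Examples are a Gaussian blur sampled at arbitrary distinct points, and Vandermonde matrices with positive nodes. Dividing each column $W_j$ by $d_j=\langle W_j,W\mathbf 1\rangle$ gives an $s$-BTP matrix. The minors of $G$ are positive by the Cauchy–Binet formula, and $Gd=\mathbf 1$ provides $\mu$.

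**Theorem 4.1 (Recovery - Totally positive case).** *Assume that $A$ is $s$-BTP, $x^*\ge0$, $e=0$ and $k\ge2s-1$. For every $\mathcal X^0$ and every $\eta>0$, the iterates of $\mathrm{SEA}^+$ satisfy $x^t=x^*$ for all large enough $t$.*

The proof is in Appendix B. Although $2s-1$ indices are selected, the final iterate has support exactly $S^*$.

To handle noise and count iterations, we isolate the property of $A$ that is used. The *Tie Condition* with constants $\Gamma\ge1$ and $\xi\ge0$ is the following.

> **(TC)** Let $\alpha\ge0$, $z\in\mathbb R_+^n$, $\delta\ge0$, $M\in\mathbb R$ and $Y=G(\alpha x^*-z)$. If all entries of $Y$ are at most $M+\delta$, and $k+1$ of them are at least $M-\delta$, then $M\le\Gamma(\delta+\alpha\xi)$.

We also need the smallest error caused by omitting a spike:
$$\rho=\min_{i\in S^*}\ \min_{z\ge0,\ z_i=0}\|A(x^*-z)\|_2 .$$

**Theorem 4.2 (Recovery - General case).** *Assume $x^*\ge0$, $\rho>0$, (TC), and*
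$$\|e\|_2\le\frac\rho4,\qquad \|A^Te\|_\infty+\xi\le\frac{\rho^2}{8\Gamma\|x^*\|_1}.$$
*For every $\mathcal X^0$ and every $\eta>0$, $\mathrm{SEA}^+$ satisfies $S^*\subseteq\operatorname{supp}x^t$ for some*
$$t\le T=\frac{4\Gamma\|x^*\|_1}{\rho^2}\Big(\frac{2\|\mathcal X^0\|_\infty}{\eta}+B\Big).$$
*After more than $T$ iterations, $S^*\subseteq\operatorname{supp}x^{\rm best}$ and $\|A(x^{\rm best}-x^*)\|_2\le2\|e\|_2$.*

The proof is in Appendix A.1. By Lemma B.2, every $s$-BTP matrix has $\rho>0$ and satisfies (TC) with $\xi=0$ when $k\ge2s$.

On a uniform grid the constants can be estimated. Their exponents depend only on the size of the largest cluster of spikes.

**Corollary 4.3 (Recovery - Clustered spikes).** *For each $d\ge1$ there is a constant $C_d$ with the following property. Let $A$ be Gaussian with step $h\le1$, let $x^*\ge0$ and put $L=\|x^*\|_1/x_{\min}$. Suppose that the spikes form consecutive groups of at most $d$ spikes, with gaps of at least $C_d\sqrt{\log(2L/h)}$ between groups. If*
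$$k\ge2s,\qquad \mathcal X^0=0,\qquad \|e\|_2\le \frac{h^{6d}x_{\min}}{C_dL},$$
*then the conclusions of Theorem 4.2 hold with $T\le C_dL^2h^{-6d}$.*

The proof is in Appendix B.3. Nothing is assumed inside a group, so $d=s$ covers every support. We do not claim that the exponent $6d$ is optimal.

On some coherent matrices the sign constraint holds automatically. The theory then applies to the algorithm of [1] itself.

**Corollary 4.4 (Recovery - Unmodified SEA).** *Suppose that $Q=G^{-1}$ exists, has nonpositive off-diagonal entries, and satisfies $\sum_{i\ne j}|Q_{ji}|\le(1-\gamma)Q_{jj}$ for all $j$ and some $\gamma\in(0,1]$. If $x^*\ge0$, $e=0$, $\mathcal X^0\ge0$ and $k\ge s$, then SEA satisfies the conclusions of Theorem 4.2 with $\Gamma=2/\gamma$.*

The proof is in Appendix A.2. An example is $G_{ij}=\lambda^{|i-j|}$ for any $\lambda\in(0,1)$, which is the Gram matrix of a causal exponential filter.

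We now turn to spikes of unknown signs.

**Theorem 4.5 (Recovery - Signed case).** *For each $D\ge1$ there are constants $\Delta,\varepsilon,C>0$ with the following property. Let $A$ be Gaussian with step $h\le1$. Suppose that the spikes are at least $\Delta$ apart, that $\|x^*\|_\infty\le Dx_{\min}$, and that*
$$\|e\|_2\le\nu:=\varepsilon h\,x_{\min}/s .$$
*Run $\mathrm{SEA}^\pm$ with $k=2s$, $\mathcal X^0=A^Ty$ and $\eta\le1/4$. The first iteration $t_*$ such that $S^*\subseteq S^{t_*}$ satisfies*
$$t_*\le\frac{Cs}{h}\Big(\frac1\eta+\frac1{h^2}\Big).$$
*It is also the first iteration with $\|r^t\|_2\le\nu$, and $\mathcal X^{t_*}$ has the signs of $x^*$ on $S^*$. If $e=0$, then $x^{t_*}=x^*$.*

The proof is in Appendix C. For $\eta=1/4$ and a filter of width $\sigma$, spikes that are a constant multiple of $\sigma$ apart are recovered in $O(s\sigma^3)$ iterations. The dependence of $\nu$ on $h$ is optimal: for $s=1$, noise of norm $hx_{\min}$ makes three adjacent positions indistinguishable.

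The proof also shows what the latent vector contributes. The spikes interact, so on a fine grid the peaks of $A^Ty$ can be many grid points away from $S^*$. When a spike is fitted by atoms on one side of it, the residual tilts the corresponding peak of $\mathcal X^t$ back towards the spike. These small corrections accumulate until the bias has been removed.

The last theorem shows what cannot be improved. We say that an algorithm *fails* on a noiseless instance if, for every $\eta>0$, there is a nonempty open set of initializations from which $S^*\not\subseteq S^t$ for all $t$.

**Theorem 4.6 (Limits of recovery).**

1. *For every $s\ge2$, there are a Gaussian matrix on a non-uniform grid with $n=2s+1$ and a vector $x^*\ge0$ with $s$ spikes on which $\mathrm{SEA}^+$ with $k=2s-2$ fails.*
2. *For every $s\ge1$ and $k\ge2s$, there are an $s$-BTP matrix and a vector $x^*\ge0$ with $s$ spikes on which the unmodified SEA fails.*
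3. *There are Gaussian matrices with arbitrarily small step, and two unit spikes arbitrarily far apart, on which the unmodified SEA with $k=2$ fails.*

The proof is in Appendix D.

## 5 Conclusions and Perspectives

With sign constraints, the success of support exploration on positive signals is governed by the number of latent entries that can tie at the maximum. For balanced totally positive matrices, this leads to the exact worst-case budget $2s-1$. For signed spikes of bounded dynamic range, a budget $2s$ suffices under a separation that is independent of the grid.

The experiments of [1] use unconstrained least squares, $k=s$, and signed spikes that may be close. Theorem 4.6 rules out a guarantee valid for all initializations in that setting. Its examples rely on exact ties, however, so a guarantee for generic instances remains possible. Other open questions are the optimal exponents in Corollary 4.3 and the extension to images, where the zero counting used here is not available.

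## A The General Case

### A.1 Proof of Theorem 4.2

Let $M_t=\max_j\mathcal X^t_j$. We start with the observation that produces ties.

**Lemma A.1.** *Suppose that $M_{t+1}>M_t$ in $\mathrm{SEA}^+$, and let $j$ attain $M_{t+1}$. Then $j\notin S^t$, and the $k+1$ entries of $\mathcal X^t$ indexed by $S^t\cup\{j\}$ lie in $[M_{t+1}-\eta B,\,M_{t+1}]$.*

*Proof.* By (1), selected entries do not increase, so $j\notin S^t$. By (2), $\mathcal X_j^t\ge M_{t+1}-\eta B$. The selected entries lie between $\mathcal X_j^t$ and $M_t$. ∎

Put $\omega=\|A^Te\|_\infty$. Summing the updates gives
$$Y^t:=\mathcal X^t-\mathcal X^0-\eta tA^Te=G\Big(\eta t\,x^*-\eta\sum_{t'<t}x^{t'}\Big). \tag{4}$$
Whenever $M_{t+1}>M_t$, Lemma A.1 lets us apply (TC) to $Y^t$, with $\alpha=\eta t$, $M=M_{t+1}$ and $\delta=\|\mathcal X^0\|_\infty+\eta B+\eta t\omega$. By induction, for all $t$,
$$M_t\le\Gamma\big(\|\mathcal X^0\|_\infty+\eta B+\eta t(\omega+\xi)\big). \tag{5}$$

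If $S^*\not\subseteq\operatorname{supp}x^t$, then $\|r^t\|_2\ge\rho-\|e\|_2\ge3\rho/4$. By (2),
$$\langle g^t,x^*\rangle=\langle r^t,y-e\rangle\ge\|r^t\|_2\big(\|r^t\|_2-\|e\|_2\big)\ge\tfrac38\rho^2 .$$
If this happens at every iteration before $t$, then, since $x^*\ge0$,
$$\tfrac38\rho^2\eta t\le\langle\mathcal X^t-\mathcal X^0,x^*\rangle\le\|x^*\|_1\big(M_t+\|\mathcal X^0\|_\infty\big). \tag{6}$$
Inserting (5) and using $\Gamma\|x^*\|_1(\omega+\xi)\le\rho^2/8$ gives $t\le T$.

When $S^*\subseteq\operatorname{supp}x^t$, the vector $x^*$ is feasible in step 2, so $\|r^t\|_2\le\|e\|_2$. Therefore $\|A(x^{\rm best}-x^*)\|_2\le2\|e\|_2<\rho$. By the definition of $\rho$, this forces $S^*\subseteq\operatorname{supp}x^{\rm best}$. ∎

### A.2 Proof of Corollary 4.4

Let $x$ be the unconstrained least-squares solution on a set $S$, with complement $\bar S$, and let $g=G(x^*-x)$. Then $g_S=0$ and $Qg=x^*-x$, so
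$$g_{\bar S}=(Q_{\bar S\bar S})^{-1}x^*_{\bar S},\qquad x_S=x^*_S-Q_{S\bar S}\,g_{\bar S}.$$
The Neumann series shows that $(Q_{\bar S\bar S})^{-1}$ has nonnegative entries. Hence $g\ge0$ and $x\ge0$. It follows that $\mathcal X^t\ge0$ for all $t$, and that SEA coincides with $\mathrm{SEA}^+$.

The columns are independent, so $\rho>0$. To check (TC), we may assume $M>0$. Since $k\ge s$, some $j\notin S^*$ has $Y_j\ge M-\delta$. From $(QY)_j=-z_j\le0$ we get $Y_j\le(1-\gamma)(M+\delta)$. Thus $M\le2\delta/\gamma$, and Theorem 4.2 applies with $\xi=0$. ∎

## B The Totally Positive Case

### B.1 Counting Ties

In B.1 and B.2, $A$ is $s$-BTP and $x^*\ge0$. The spikes are at $p_1,\dots,p_s\in U$.

**Lemma B.1.** *For each set of $2s+1$ indices there is $c\in\mathbb R^n$, supported on this set, such that $\langle c,\mathbf 1\rangle=1$, $Gc\ge0$ and $(Gc)_{S^*}=0$. The vector $Gc$ has at most $2s$ zero entries.*

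*Proof.* Let $E$ be the set, and consider the functions $P(v)=\sum_{j\in E}c_j\mathcal K(u_j,v)$. By (3), $P$ has at most $2s$ zeros when $c\neq0$.

For a set $Z\subset U$ of $2s$ points, take the determinant of $\mathcal K$ with rows $(u_j)_{j\in E}$ and columns $Z$, in increasing order, followed by $v$. This is such a function $P$. It vanishes on $Z$ and has sign $(-1)^{\#\{w\in Z:\,w>v\}}$ elsewhere.

Suppose that $U$ is finite. Arrange it on a cycle and choose $s$ disjoint pairs of consecutive points covering the spikes. Such pairs can be taken from a perfect matching of the cycle, after deleting one non-spike point if $|U|$ is odd. For their union $Z$, the sign of $P$ is constant outside $Z$.

Suppose that $U$ is an interval. Take $Z=\bigcup_b\{p_b,p_b+\epsilon\}$, normalize $c$, and let $\epsilon\to0$ along a convergent subsequence.

In both cases we obtain $c\ne0$ with $P\ge0$ on $U$ and $P(p_b)=0$ for all $b$. By (3), $\langle c,\mathbf 1\rangle=\int P\,d\mu>0$, so we can rescale $c$. Finally, $(Gc)_j=P(u_j)$. ∎

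Fix one such *certificate* $c$ for each set, and let $\Gamma\ge1$ be the largest of their $\ell^1$ norms. Every certificate satisfies
$$\langle c,G(\alpha x^*-z)\rangle=-\langle Gc,z\rangle\le0\qquad\text{for all }\alpha\text{ and all }z\ge0. \tag{7}$$

**Lemma B.2.** *The only $z\ge0$ with $Az=Ax^*$ is $x^*$, and $\rho>0$. If $k\ge2s$, then (TC) holds with constants $\Gamma$ and $\xi=0$.*

*Proof.* If $Az=Ax^*$, then (7) shows that $z$ is supported on the zeros of $Gc$, as is $x^*$. There are at most $2s$ of these zeros, and the corresponding columns are independent by (3). Thus $z=x^*$. Finitely generated cones are closed, so $\rho>0$.

In (TC), choose $2s+1$ entries of $Y$ within $\delta$ of $M$, and let $c$ be their certificate. By (7),
$$M\le\langle c,M\mathbf 1-Y\rangle\le\Gamma\delta. \qquad\blacksquare$$

### B.2 Proof of Theorem 4.1

Once $x^t=x^*$, the gradient vanishes and the algorithm is stationary. For $k\ge2s$, the theorem therefore follows from Theorem 4.2 and Lemma B.2.

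Let $k=2s-1$, and suppose that $x^t\ne x^*$ for all $t$. By Lemma B.2, $S^*\not\subseteq S^t$ for all $t$. By (6), the running maximum $\bar M_t=\max_{t'\le t}M_{t'}$ grows at least linearly. We obtain a contradiction by proving that $\bar M_t=o(t)$.

Call $t$ a *record* if $\bar M_{t+1}>\bar M_t$. Consider a record with
$$M:=\bar M_{t+1}>2\Gamma\big(\|\mathcal X^0\|_\infty+\eta B\big),$$
and let $E$ be the set of $2s$ indices given by Lemma A.1.

*Step 1: the entries outside $E$ are far behind.* Let $i\notin E$, and let $c$ be the certificate of $E\cup\{i\}$. By (4) and (7),
$$M\le\langle c,M\mathbf 1-\mathcal X^t+\mathcal X^0\rangle\le M/2+c_i(M-\mathcal X_i^t).$$
Since $\mathcal X_i^t\le M$, it follows that
$$c_i>0\qquad\text{and}\qquad\mathcal X_i^t\le M-\frac{M}{2\Gamma}. \tag{8}$$

*Step 2: one entry of $E$ cannot rise.* Let $x^E$ be the unique minimizer of $F$ among nonnegative vectors supported on $E$, and let $g^E=G(x^*-x^E)$.

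Suppose that $x^E$ is positive on all of $E$. Then $g^E$ vanishes on $E$. For $i\notin E$, (7) gives $c_ig_i^E=\langle c,g^E\rangle\le0$, so $g^E_i\le0$ by (8). Consequently
$$\|A(x^*-x^E)\|_2^2=\langle g^E,x^*\rangle\le0 .$$
By Lemma B.2, $x^E=x^*$. This is impossible, because $x^*$ has only $s$ nonzero entries.

Hence $x^E_{j_0}=0$ for some $j_0\in E$. Whenever $S^{t'}\subset E$, either $j_0$ is selected, or $S^{t'}=E\setminus\{j_0\}$ and $x^{t'}=x^E$. In both cases the optimality conditions give $g^{t'}_{j_0}\le0$.

*Step 3: a long pause.* Let $\ell=\lfloor M/(8\Gamma\eta B)\rfloor-1$, which is positive for late records. By (2) and (8), all entries in $E$ exceed all other entries from time $t$ to time $t+\ell$. During this period $S^{t'}\subset E$, so $\mathcal X^{t'}_{j_0}\le M$.

At any record $t'\in[t,t+\ell)$, the set given by Lemma A.1 is again $E$. Hence $\bar M_{t'+1}\le\mathcal X_{j_0}^{t'}+\eta B$, and therefore
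$$\bar M_{t+\ell}\le M+\eta B\le\bar M_t+2\eta B .$$
Every late record thus starts a period during which $\bar M$ gains at most $2\eta B$, and the lengths of these periods tend to infinity. This proves $\bar M_t=o(t)$. ∎

### B.3 Proof of Corollary 4.3

For a Gaussian matrix, we embed $\mathbb R^m$ isometrically in a Hilbert space containing a smooth curve $\varphi$ with $A_j=\varphi(u_j)$ and $\langle\varphi(u),\varphi(v)\rangle=K(u-v)$. Then $\|\varphi\|=\|\varphi'\|=1$. Expanding $K(u-v)=K(u)K(v)e^{uv}$ gives, for every $p$,
$$\Big\|\sum_ic_i\varphi(p+v_i)\Big\|^2=\sum_{l\ge0}\frac1{l!}\Big(\sum_ic_i\,v_i^l\,K(v_i)\Big)^2. \tag{9}$$
Below, $c$ and $C$ are positive constants depending only on $d$. We write $\Delta$ for the smallest gap between groups, with $\Delta=\infty$ if there is only one group.

Let $\Gamma$ be the condition number of the matrix $(K((i-j)h))_{i,j=0}^d$. Keeping the terms $l\le d$ in (9) and inverting a Vandermonde matrix shows that its smallest eigenvalue is at least $ch^{2d}$. Thus $\Gamma\le Ch^{-2d}$.

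*Step 1: (TC) holds with this $\Gamma$ and $\xi=\|x^*\|_1e^{-\Delta^2/8}$.* Cut the grid at the midpoints of the gaps. Since $k+1>2s$, some piece has $d'\le d$ spikes and a set $E$ of $2d'+1$ indices at which $Y$ is within $\delta$ of $M$. Delete the other groups from $x^*$. The resulting vector $Y'$ is within $\delta'=\delta+\alpha\xi$ of $M$ on $E$. The kernel $K$ extends $Y'_j$ to all $j\in\mathbb Z$.

With the product taken over the retained spikes, write
$$q(\zeta)=\prod_b(\zeta-e^{hp_b})=\sum_iq_i\zeta^i,\qquad q(\zeta)^2=\sum_i\pi_i\zeta^i .$$
For $l\in\mathbb Z$, define $w^l_{l+i}=\pi_ie^{(l+i)^2h^2/2}$ for $0\le i\le 2d'$, and $w^l_j=0$ otherwise. Then
$$\sum_jw_j^lK(jh-v)=K(v)\,e^{lhv}\,q(e^{hv})^2 .$$
This function is nonnegative and vanishes at the retained spikes, so $\langle w^l,Y'\rangle\le0$. Moreover, with $\tilde q_i=q_ie^{(l+2i)^2h^2/4}$,
$$\sum_jw_j^l=\sum_{i,i'}\tilde q_i\tilde q_{i'}K((i-i')h),\qquad \|w^l\|_1\le\sum_{i,i'}|\tilde q_i||\tilde q_{i'}|K((i-i')h).$$
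Hence $0<\|w^l\|_1\le\Gamma\sum_jw_j^l$.

Suppose that $M>\Gamma\delta'$. Put $f_j=0$ on $E$ and $f_j=e^{j^2h^2/2}(M-Y_j')$ elsewhere. Let $\mathsf T$ be the shift $(\mathsf Tf)_j=f_{j+1}$. For every $l$,
$$\big(q(\mathsf T)^2f\big)_l\ge M\sum_jw^l_j-\delta'\|w^l\|_1>0. \tag{10}$$

Say that a sequence $f$ *alternates* on $j_0<\dots<j_N$ if $(-1)^{N-i}f_{j_i}\le0$ for all $i$. For $\zeta>0$, the sequence $(\mathsf T-\zeta)f$ then alternates on $N$ points. To see this, telescope $\zeta^{-j}f_j$ between $j_{i-1}$ and $j_i$ and choose an increment of the required sign.

Our sequence $f$ alternates on its $2d'+1$ zeros in $E$. Applying the $2d'$ factors of $q(\mathsf T)^2$ yields a nonpositive entry, which contradicts (10).

*Step 2: a lower bound on $\rho$.* Fix a spike $p$. With the product taken over the other spikes of its group, let
$$P(v)=(v^2-h^2)\prod_{b}\Big(1-\frac v{p_b-p}\Big)^2 .$$
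Its degree is at most $2d$ and its coefficients are at most $Ch^{2-2d}$ in absolute value. It is nonnegative on $h\mathbb Z\setminus\{0\}$, and $P(0)=-h^2$. If $z\ge0$ vanishes at $p$, then
$$\sum_j(z_j-x_j^*)\,(PK)(u_j-p)\ge h^2x_{\min}-Ch^{2-2d}\|x^*\|_1e^{-\Delta^2/4}.$$
By (9) and the Cauchy–Schwarz inequality, the left side is at most $Ch^{2-2d}\|A(z-x^*)\|_2$. For $C_d$ large enough, the assumption on the gaps gives $\rho\ge ch^{2d}x_{\min}$.

*Step 3: conclusion.* We now have $\rho^2/(8\Gamma\|x^*\|_1)\ge ch^{6d}x_{\min}/L$. For $C_d$ large enough, this exceeds $\|e\|_2+\xi$, and $\|e\|_2\le\rho/4$. Theorem 4.2 applies, and $B\le2\|x^*\|_1$ gives the bound on $T$. ∎

## C The Signed Case: Proof of Theorem 4.5

We normalize $x_{\min}=1$. Spike $b$ has position $p_b$, sign $\tau_b$ and amplitude $a_b\in[1,D]$. Fix $R\ge1$ with $K(R)\le1/(60D)$, and let $I_b=[p_b-R,p_b+R]$.

The letters $c$ and $C$ denote positive constants depending only on $D$. We choose $\delta$ small, then $\varepsilon$ small, then $\Delta$ large, all in terms of $D$. The constants $c$ and $C$ do not depend on these three choices.

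### C.1 Shape of the Latent Vector

We treat the initialization as iteration $-1$, with $S^{-1}=\emptyset$, $r^{-1}=y$ and step $\eta_{-1}=1$. For $t\ge0$ we put $\eta_t=\eta$. Using the curve $\varphi$ of Appendix B.3, we extend the vectors $g^t$ and $\mathcal X^t$ to functions:
$$g^t(u)=\langle r^t,\varphi(u)\rangle,\qquad\mathcal X^t(u)=\sum_{-1\le t'<t}\eta_{t'}g^{t'}(u).$$
In this appendix, $M_t=\max_j|\mathcal X_j^t|$. Spike $b$ is *missed* at time $t$ if no point of $I_b$ is selected, *hit* if $p_b$ is selected, and *displaced* otherwise. Define
$$J_b^t=a_b\sum_{t'<t,\ b\text{ missed at }t'}\eta_{t'}\ \ge a_b,\qquad J^t=\max_bJ_b^t .$$
We will prove by induction that, for all $0\le t\le t_*$,
$$\min_bJ_b^t\ge\frac{J^t}{3D}\qquad\text{and}\qquad\Big\|\mathcal X^t-\sum_b\tau_bJ_b^tK(\cdot-p_b)\Big\|_{C^2(\mathbb R)}\le\delta J^t. \tag{$H_t$}$$
Put $f_b^t(v)=\tau_b\mathcal X^t(p_b+v)$ for $|v|\le R$. Let $d_b$ be the distance from $p_b$ to the selected points of $I_b$, with $d_b=\infty$ if there are none. We omit $t$ when it is fixed.

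**Lemma C.1.** *Assume $(H_t)$.*

1. *Each selected point lies in some $I_b$, and $\mathcal X$ has sign $\tau_b$ at that point. Also $J/2\le M_t\le2J$.*
2. *We have $f_b''\le-J_b/2$ for $|v|\le\frac12$, and $f_b(v)\le f_b(0)-J_b/10$ for $\frac12\le|v|\le R$.*
3. *If $b$ is displaced, the selected points of $I_b$ all lie on one side of $p_b$. The sign of $f_b'(0)$ indicates this side, and $|f_b'(0)|\ge a_bd_b/4$.*

*Proof.* For $\Delta$ large, $\|f_b-J_bK\|_{C^2([-R,R])}\le2\delta J\le6D\delta J_b$. For $\delta$ small, this gives item 2. It also shows that $f_b$ increases strictly up to its maximum and then decreases strictly.

At each spike and at an adjacent grid point, $|\mathcal X|\ge J_b/2\ge J/(6D)$. This accounts for $2s=k$ points. Outside $\bigcup_bI_b$ we have $|\mathcal X|\le(3K(R)+\delta)J<J/(6D)$, and inside $I_b$ we have $\tau_b\mathcal X\ge-2\delta J$. Item 1 follows.

If points on both sides of $p_b$ were selected, strict unimodality would force $p_b$ to be selected. Suppose that the nearest selected point is $p_b+d_b$, the other case being symmetric. Then $f_b(d_b)\ge f_b(0)$. By item 2, $d_b\le\frac12$ and $0\le f_b'(0)d_b-J_bd_b^2/4$. Since $J_b\ge a_b$, item 3 follows. ∎

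### C.2 One Iteration

Assume $(H_t)$, or $t=-1$. By Lemma C.1,
$$r=\sum_b\tau_br_b+e,\qquad r_b=a_b\varphi(p_b)-\sum_vz_b(v)\varphi(p_b+v),\qquad z_b\ge0,$$
where $p_b+v$ ranges over the selected points of $I_b$. With $\omega(v)=z_b(v)K(v)$, define
$$\alpha_b=a_b-\sum_v\omega(v),\qquad\beta_b=\sum_v\omega(v)\,v,\qquad N_b=|\alpha_b|+|\beta_b|+\sum_v\omega(v)\,v^2 .$$
A missed spike has $N_b=a_b$ and $\beta_b=0$. For every vector $w$,
$$|\beta_b|\le\|r_b\|,\qquad N_b\le4\|r_b\|,\qquad|\langle w,r_b\rangle|\le CN_b\,\|\langle w,\varphi(\cdot)\rangle\|_{C^2(I_b)}. \tag{11}$$
The first two bounds follow from (9). The third is Taylor's formula at $v=0$ for $\langle w,\varphi(p_b+v)\rangle/K(v)$, and it uses $\omega\ge0$.

Let $g_b(u)=\langle r_b,\varphi(u)\rangle$. Taking $w=\varphi^{(l)}(u)$ in (11) gives
$$|g_b^{(l)}(u)|\le CN_b\,e^{-\operatorname{dist}(u,I_b)^2/4},\qquad l=0,1,2. \tag{12}$$
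The influence of the noise and of the other spikes on $I_b$ is measured by $\iota_b=\|\tau_bg-g_b\|_{C^2(I_b)}$. By (12), for $\Delta$ large,
$$\iota_b\le\sum_{b'\ne b}\varepsilon_{bb'}N_{b'}+C\|e\|_2,\qquad\text{with}\quad\sum_{b'\ne b}\varepsilon_{bb'}\le\varepsilon, \tag{13}$$
where the numbers $\varepsilon_{bb'}\ge 0$ do not depend on $t$.

**Lemma C.2.** *For every $b$,*
$$\|r_b\|\le a_b\min(1,d_b)+C\iota_b,\qquad N_b\le C,\qquad\iota_b\le C\varepsilon .$$
*If $b$ is hit, then $N_b\le C\iota_b$. If $b$ is displaced, then $|\beta_b|\ge ch$ and $N_b\le C(|\beta_b|+\iota_b)$.*

*Proof.* Let $\tilde r_b$ be defined like $r_b$, with any other nonnegative coefficients on the selected points. By (1), $\langle\tau_br,r_b-\tilde r_b\rangle\le0$. Applying (11) with $w=\tau_br-r_b$, to both $r_b$ and $\tilde r_b$, we get
$$\|r_b\|^2\le\|r_b\|\|\tilde r_b\|+C\iota_b\big(\|r_b\|+\|\tilde r_b\|\big).$$
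Hence $\|r_b\|\le\|\tilde r_b\|+C\iota_b$. Choose either zero coefficients, or the coefficient $a_b$ on the nearest selected point. This gives the first bound and the claim for hit spikes. Combining the first bound with (11) and (13), and maximizing over $b$, gives $N_b\le C$ and $\iota_b\le C\varepsilon$.

Now let $b$ be displaced. We have
$$g_b(p_b+v_0)=K(v_0)\Big(a_b-\sum_v\omega(v)e^{vv_0}\Big).$$
At a selected point, this is at most $\iota_b$ by (1). Since $a_b\ge1$ and $\iota_b\le C\varepsilon$, we get $\sum_v\omega(v)\ge c$.

All selected $v$ have the same sign and satisfy $h\le|v|\le R$. Therefore $|\beta_b|\ge ch$ and $\sum_v\omega(v)v^2\le R|\beta_b|$. Finally, at a point with $z_b(v_0)>0$, (1) gives $|g_b(p_b+v_0)|\le\iota_b$. Thus
$$|\alpha_b|\le\sum_v\omega(v)\,|e^{vv_0}-1|+C\iota_b\le C(|\beta_b|+\iota_b).\qquad\blacksquare$$

The next inequality is the correction mechanism described after Theorem 4.5.

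**Lemma C.3.** *With the convention $f_b^{-1}=0$,*
$$|(f_b^{t+1})'(0)|\le|(f_b^t)'(0)|-\eta_t|\beta_b|\,\mathbb 1\{b\text{ displaced}\}+C\eta_t\iota_b .$$

*Proof.* Since $g_b'(p_b)=-\beta_b$, the slope $f_b'(0)$ changes by $-\eta_t\beta_b$, up to an error of at most $\eta_t\iota_b$. If $b$ is missed or hit, then $|\beta_b|\le C\iota_b$ and the claim follows.

If $b$ is displaced, then $\beta_b$ and $f_b'(0)$ have the same sign. By Lemmas C.1 and C.2, and since $\eta\le1/4$,
$$\eta|\beta_b|\le a_bd_b/4+C\eta\iota_b\le|f_b'(0)|+C\eta\iota_b .$$
Hence $|f_b'(0)-\eta\beta_b|\le|f_b'(0)|-\eta|\beta_b|+C\eta\iota_b$. ∎

### C.3 The Induction

Let $0\le t\le t_*$ be finite, and assume $(H_{t'})$ for $0\le t'<t$.

*First part of $(H_t)$.* It is clear for $t=0$. Let $t\ge1$. If $b$ is missed at time $t-1$, then $J_b$ gains at least $\eta$ while $J$ gains at most $\eta D$, so the bound for $b$ is preserved.

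Suppose that $b$ is not missed and that $J$ increases, because of a missed spike $b'$. A point of $I_b$ is selected while $p_{b'}$ is not, so $(H_{t-1})$ gives $J_{b'}^{t-1}\le2J_b^{t-1}$. Then $J^t\le\frac54J_{b'}^{t-1}\le3DJ_b^t$.

*Second part of $(H_t)$.* Let $\Theta=\max_b\sum_{-1\le t'<t}\eta_{t'}\iota_b^{t'}$. Summing Lemma C.3 and using Lemma C.2 gives, for each $b$,
$$\sum_{t'<t,\ b\text{ not missed}}\eta N_b^{t'}\le C\Theta,\qquad\eta h\cdot\#\{t'<t:\ b\text{ displaced}\}\le C\Theta. \tag{14}$$
At every iteration before $t_*$, some spike is missed or displaced. Therefore
$$1+\eta t\le sJ^t+Cs\Theta/h. \tag{15}$$
Now sum (13) over time, and use (14), (15) and $\|e\|_2\le\varepsilon h/s$:
$$\Theta\le\varepsilon(J^t+C\Theta)+C(1+\eta t)\|e\|_2\le C\varepsilon(J^t+\Theta).$$
For $\varepsilon$ small, this gives $\Theta\le C\varepsilon J^t$.

The function in $(H_t)$ is the sum of the terms $\eta\tau_bg_b^{t'}$ over spikes that are not missed, plus $(1+\eta t)\langle e,\varphi(\cdot)\rangle$. By (12), (14) and (15), its $C^2$ norm is at most $C\varepsilon J^t\le\delta J^t$. This proves $(H_t)$. Moreover, (15) becomes
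$$\eta t\le CsJ^t/h. \tag{16}$$

### C.4 End of the Proof

It remains to bound $J^t$, which we do by counting ties. Suppose that $M_{t+1}>M_t$ with $t<t_*$. By $(H_{t+1})$, the new maximum is attained at a point of some $I_b$, with sign $\tau_b$. By (1), this point was not selected at time $t$.

By (12) and Lemma C.2, $\|g^t\|_\infty\le C$. At time $t$ there are therefore $2s+1$ grid points, each in some $I_b$, with $\tau_b\mathcal X^t\ge M_t-C\eta$. Three of them lie in the same $I_b$.

We apply item 2 of Lemma C.1. If one of the three points is farther than $\frac12$ from $p_b$, then $J_b^t\le C\eta$. Otherwise, strong concavity makes the middle value exceed the smaller outer value by at least $J_b^th^2/4$, so $J_b^th^2\le C\eta$. In both cases $J^t\le C\eta/h^2$, and hence $M_{t+1}\le C\eta/h^2$.

Since $M_0\le2D$, we conclude that $J^t\le2M_t\le C(1+\eta/h^2)$ for all $t\le t_*$. Together with (16), this proves the bound on $t_*$.

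At time $t_*$ the signs are correct by Lemma C.1. So $x^*$ is feasible and $\|r^{t_*}\|_2\le\|e\|_2\le\nu$. If $e=0$, independence of the columns gives $x^{t_*}=x^*$.

Before $t_*$, Lemma C.2 gives $\max_bN_b\ge ch$. On the other hand, (11) with $w=\tau_br-r_b$ gives $\|r_b\|\le\|r\|_2+C\iota_b$. By (13), $\max_bN_b\le C(\|r\|_2+\|e\|_2)$. For $\varepsilon$ small, it follows that $\|r\|_2>\nu$. ∎

## D Limits of Recovery: Proof of Theorem 4.6

### D.1 The Budget $2s-2$

Let $\Delta$ be large and put $\epsilon=e^{-0.45\Delta^2}$. The constants in $O(\cdot)$ depend only on $s$.

Place spikes $p_1<\dots<p_s$ with gaps alternately equal to $\Delta$ and $1.1\Delta$. Each spike has a unique nearest spike, in a direction $\theta_b\in\{\pm1\}$. The grid consists of the point $p_1-\Delta$ and the pairs
$$E_b=\{p_b,p_b'\},\qquad p_b'=p_b+\theta_bh_b .$$
We will choose the offsets $h_b\in[e^{-\Delta^2},0.1]$ and the amplitudes $a_b\in[0.9,1.1]$.

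Let $r^{(i)}$ be the residual when all pairs except $E_i$ are selected. Define
$$g^{(i)}(u)=\langle r^{(i)},\varphi(u)\rangle,\qquad Y=\sum_{i=1}^sg^{(i)}.$$
These functions depend continuously on the parameters. We first show that the parameters can be chosen so that $Y=1$ on every pair.

The plane $V_b$ spanned by the atoms of $E_b$ has the basis $\varphi(p_b)$, $(\varphi(p_b')-\varphi(p_b))/h_b$, which is well conditioned uniformly in $h_b$. For $b'\ne b$, unit vectors of $V_{b'}$ therefore have inner product $O(\epsilon)$ with unit vectors of $V_b$ and with $\varphi'(p_b)$.

The selected cone contains $y-a_i\varphi(p_i)$. Projection onto this cone is nonexpansive and factors through projection onto its span. Consequently
$$r^{(i)}=a_i\varphi(p_i)-\sum_{b\ne i}w_b^{(i)},\qquad w_b^{(i)}\in V_b,\qquad\|w_b^{(i)}\|=O(\epsilon). \tag{17}$$
In particular, $Y(p_b)-1=a_b-1+O(\epsilon)$ is negative when $a_b=0.9$ and positive when $a_b=1.1$. When $h_b=0.1$,
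$$Y(p_b)-Y(p_b')=a_b(1-K(0.1))+O(\epsilon)>0 .$$

Now let $h_b=e^{-\Delta^2}$. We have $w_b^{(i)}=(z-a_b)\varphi(p_b)+z'\varphi(p_b')$ with $z,z'\ge0$. Taking the inner product with $\varphi(p_b)$ shows that $z'=O(1)$. Hence $\langle w_b^{(i)},\varphi'(p_b)\rangle=O(h_b)=O(\epsilon^2)$. For $b'\neq b$ we also have $\langle w_{b'}^{(i)},\varphi'(p_b)\rangle=O(\epsilon^2)$. Since the nearest spike dominates the sum below,
$$\theta_bY'(p_b)=\theta_b\sum_ia_iK'(p_b-p_i)+O(\epsilon^2)\ge e^{-0.7\Delta^2}.$$
As $Y''=O(1)$, we obtain $Y(p_b)-Y(p_b')<0$.

The Poincaré–Miranda theorem [22] states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if each of its coordinates has opposite signs on the corresponding pair of faces. It provides parameters with $Y(p_b)=Y(p_b')=1$ for all $b$.

Start from $\mathcal X^0=\eta(1+b/s)$ on $E_b$, and $0$ at the extra point. By (17), $g^{(i)}$ equals $1+O(\epsilon)$ on $E_i$ and $O(\epsilon)$ on the rest of the grid. The pairs $E_1,\dots,E_s$ are therefore left out in turn. After $s$ iterations every pair has gained exactly $\eta$, while the extra point has gained $O(\epsilon)\eta$. The cycle repeats forever, and each support omits a spike. All selections are made with a uniform margin, so nearby initializations give the same supports. ∎

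### D.2 Unconstrained Least Squares with Any Budget

**Lemma D.1.** *Let $S$ and $S'$ be disjoint sets of size $k$. Let $g$ and $\tilde g$ be the corresponding vectors $A^Tr$ for unconstrained least squares. Suppose that, for some $\theta>0$, we have $g=\theta$ on $S'$, $\tilde g=\theta$ on $S$, and $\|g+\tilde g\|_\infty\le\theta$. Then SEA alternates forever between $S$ and $S'$, from a nonempty open set of initializations.*

*Proof.* Take $\Lambda>\eta\|g\|_\infty$. Let $\mathcal X^0$ equal $\Lambda+\eta\theta/2$ on $S$, $\Lambda$ on $S'$, and $0$ elsewhere. Since $g_S=0$ and $\tilde g_{S'}=0$, each iteration lifts the unselected set $\eta\theta/2$ above the selected one. Over two iterations both sets gain $\eta\theta$, and no other entry gains more in absolute value. The margins are uniform in time. ∎

Let $k\ge2s$. For $u\in(0,1)$, consider the Bernstein atom
$$\psi(u)=\Big(\tbinom klu^l(1-u)^{k-l}\Big)_{l=0}^k .$$
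Its minors at increasing points are positive, since they are generalized Vandermonde determinants up to positive factors. Also $\langle\mathbf 1,\psi(u)\rangle=1$ and $(k+1)\int_0^1\psi=\mathbf 1$. By the Cauchy–Binet formula, any $2s+1$ or more of these atoms form an $s$-BTP matrix, with $d\mu=(k+1)\,dv$.

Let $P(u)=\langle w,\psi(u)\rangle$ be the Legendre polynomial of degree $k$ on $(0,1)$. It has $k$ simple roots in $(0,1)$, and $\langle w,\mathbf 1\rangle=(k+1)\int_0^1P=0$. For small $c>0$, the polynomials $c+P$ and $c-P$ have disjoint sets $S$ and $S'$ of $k$ roots in $(0,1)$.

Take as grid the roots of these three polynomials, and let $x^*\ge0$ be supported on $s$ roots of $P$. The atoms of $S$ and $S'$ span the hyperplanes orthogonal to $c\mathbf 1+w$ and $c\mathbf 1-w$. Since $\langle w,y\rangle=0$, the two residuals are
$$\kappa\,(c\mathbf 1\pm w),\qquad\kappa=\frac{c\|x^*\|_1}{c^2(k+1)+\|w\|_2^2}.$$
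Thus $g=\kappa(c+P)$ and $\tilde g=\kappa(c-P)$ on the grid. Lemma D.1 applies with $\theta=2\kappa c$, and no spike is ever selected. ∎

### D.3 The Unmodified SEA on Two Gaussian Spikes

Let $y=\varphi(0)+\varphi(\Delta)$, with $\Delta=Nh$ for an integer $N$. Take a segment of $h\mathbb Z$ containing $S=\{-h,0\}$ and $S'=\{\Delta,\Delta+h\}$. Let $\Pi$ be the orthogonal projection onto the span of the atoms of $S$. The two gradients are
$$g(u)=K(u-\Delta)-\langle\Pi\varphi(\Delta),\varphi(u)\rangle,\qquad\tilde g(u)=g(\Delta-u).$$
As in D.1, $\|\Pi\varphi(\Delta)\|=O(e^{-0.45\Delta^2})$, uniformly in $h\le0.1$.

Put $\Phi=g(\Delta)-g(\Delta+h)$, and fix a large $\Delta_0$. If $\Delta=\Delta_0$ and $N\to\infty$, then $g$ converges in $C^2$ to
$$K(u-\Delta_0)-(1+u\Delta_0)K(u)K(\Delta_0).$$
Hence $\Phi/h\to-\Delta_0^3e^{-\Delta_0^2}<0$. If instead $\Delta=\sqrt N$, then
$$\Phi=1-K(N^{-1/2})+O(e^{-0.45N})>0$$
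for large $N$. For each large $N$, continuity therefore gives $\Delta\in[\Delta_0,\sqrt N]$ with $\Phi=0$. The step satisfies $h\le N^{-1/2}$.

Let $\theta=g(\Delta)$. The function $g+\tilde g$ equals $\theta$ on $S\cup S'$ and is $C^2$-close to $K(u)+K(u-\Delta)$. Within distance $\frac12$ of each spike it is positive and strictly concave, so it is at most $\theta$ at the grid points there. Elsewhere its absolute value is at most $0.9<\theta$. Lemma D.1 applies, and each of $S$ and $S'$ omits a spike. ∎
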